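# Lipschitz constants of probability functions depending on many non-convex quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Ackooij and Pérez-Aros developed a framework that transfers Lipschitz continuity from individual constraints to their joint probability function. We study the cost of this transfer for $k$ quadratic constraints in a standard Gaussian vector, each varying at most at unit speed with the decision. If every Hessian has $r\ge3$ eigenvalues of modulus at least one and the coefficients are bounded in Euclidean norm, the worst Lipschitz constant over all dimensions has order exactly $k^{2/r}$. For $r=3,4$, no bound on the coefficients is needed.

Our main example shows that, with unbounded curvature, polynomial growth occurs even without critical points. We construct $k$ concave quadratic constraints in the plane, with gradients of norm at least one everywhere, whose probability function has slope at least $k^{5/19-o(1)}$. For affine constraints the same hypothesis gives $O(\sqrt{\log k})$. For quadratic constraints under this hypothesis we prove the upper bound $O(\sqrt k)$; the exact exponent remains open.

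**Keywords** Probabilistic constraints, Lipschitz constants, Nazarov's inequality, point–line configurations.

## 1 Introduction

A joint probabilistic constraint accepts a decision $x\in\mathbb R^n$ when

$$\varphi(x):=\mathbb P[g_j(x,\xi)\le0,\ j=1,\dots,k]\tag{1}$$

reaches a safety level $p\in(0,1)$. In this work $\xi$ is a standard Gaussian vector in $\mathbb R^m$ and

$$g_j(x,z)=\tfrac12z^{\mathsf T}Q_j(x)z+c_j(x)^{\mathsf T}z+d_j(x),\tag{2}$$

with no sign condition on the symmetric matrices $Q_j(x)$. Van Ackooij and Pérez-Aros studied one such constraint in [1]. In [2] they passed to $k>1$ by imposing assumptions on each constraint separately. We ask how good a conclusion such componentwise assumptions can give when $k$ is large.

### 1.1 Relevance of the number of constraints

The Lipschitz constant of $\varphi$ bounds its Clarke subgradients. It also determines how accurately a decision must be implemented to preserve its safety level.

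Read quantitatively, [2, Lemma 7, Proposition 20, Lemma 21] bound the integrand of the subgradient formula by $2^k$ times a sum of $k$ individual majorants. Adding up the contributions of the constraints gives a bound linear in $k$. Affine constraints behave much better. If $q_1,\dots,q_k$ are affine and $|\nabla q_j|\ge1$, then $x\mapsto\mathbb P[\max_jq_j(\xi)\le x]$ has Lipschitz constant at most $\sqrt{2\log k}+2$. This is Nazarov's inequality [5, 10]. It holds in every dimension and needs no upper bound on the coefficients.

### 1.2 Discussion of earlier work and contributions

A single Gaussian quadratic polynomial has a bounded density once its Hessian has rank three; see Choudhary and Kuchibhotla [6]. For a maximum of $k$ random variables, knowledge of the marginal laws alone cannot in general improve on the linear bound [4].

The closest work on many quadratic forms is by Cai and Hu [3]. For centred forms of unit variance, they show that the maximum falls in an interval of length $u$ with probability $O(k\sqrt u)$, and that negative forms of rank one attain this. They obtain logarithmic dependence on $k$ for certain positive spectra. Their improvement for signed spectra has an additive remainder that does not vanish with $u$, so it gives no Lipschitz constant. We know of no earlier dimension-free Lipschitz bound, sublinear in $k$, for general indefinite forms.

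The table summarises our results for constraints that vary at most at unit speed with $x$. Precise definitions are in Section 2.2.

| Assumption on every constraint | Worst Lipschitz constant |
|---|---|
| $r\ge3$ Hessian eigenvalues of modulus $\ge1$, bounded coefficients | $\asymp k^{2/r}$ |
| three such eigenvalues, arbitrary coefficients | $\asymp k^{2/3}$ |
| four such eigenvalues, arbitrary coefficients | $\asymp k^{1/2}$ |
| gradient of norm $\ge1$ everywhere, bounded coefficients | $k^{o(1)}$ |
| gradient of norm $\ge1$ everywhere, arbitrary coefficients | between $k^{5/19-o(1)}$ and $Ck^{1/2}$ |

In the first three rows the lower bounds come from small balls around critical points. In the last row there are no critical points, and each constraint contains a Gaussian summand of variance at least one that is independent of its other terms. Nevertheless, Nazarov's inequality fails by a power of $k$, already for $m=2$. The example consists of long thin parabolas that overlap heavily but leave each other's tips uncovered.

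The upper estimates adapt Nazarov's idea of integrating along disjoint normal rays [10, 12]. Without convexity the rays must be stopped, and we have to control the points where they stop early.

The example borrows Pohoata's use of trace and norm in totally real number fields [13]. His construction builds on [8] and matches the upper bound of [7] for the minimal distance problem. We couple two such configurations at different scales, to exploit the narrowing of a parabola towards its tip. Nested point–line configurations of a different kind appear in [11].

### 1.3 Organisation

Section 2 defines the classes of constraints and reduces Lipschitz continuity to a surface estimate. Section 3 proves that estimate, leading to Theorem 8. Section 4 contains the examples, the main one being Theorem 11.

## 2 Background material

### 2.1 Notation

We write $\gamma$ for the standard Gaussian density, $|\cdot|$ for the Euclidean norm and $t_+=\max\{t,0\}$. A *quadratic* is a function $q(z)=\frac12z^{\mathsf T}Qz+c^{\mathsf T}z+d$ with $Q$ symmetric, possibly zero. Its size is

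$$\sigma(q):=\big(\|Q\|_F^2+|c|^2\big)^{1/2}=\big(\mathbb E|\nabla q(\xi)|^2\big)^{1/2}.$$

Positive constants $C,c$ may change from line to line. They never depend on $k$, $m$ or $n$.

We use the equivalence of moments of Gaussian polynomials [9, Chapter 5]: if $P$ has degree at most four and $a\ge1$, then

$$\mathbb E|P(\xi)|^a\le C_a\,(\mathbb E|P(\xi)|)^a.\tag{3}$$

### 2.2 Regular systems

▶ **Definition 1.** A quadratic $q$ is *$\infty$-regular* if $|\nabla q(z)|\ge1$ for all $z$. For an integer $r\ge1$, it is *$r$-regular* if it is $\infty$-regular or if $Q$ has at least $r$ eigenvalues of modulus at least one, counted with multiplicity.

This says quantitatively that the critical set is empty or has codimension at least $r$. For affine functions it is exactly Nazarov's hypothesis.

▶ **Definition 2.** Let the coefficients in (2) be continuously differentiable on an open convex set $U\subseteq\mathbb R^n$. The system is *$r$-regular* if, for all $j$ and all $x\in U$, the quadratic $g_j(x,\cdot)$ is $r$-regular and

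$$\mathbb E\langle\nabla_xg_j(x,\xi),w\rangle^2\le1\quad\text{for all unit vectors }w.\tag{4}$$

For $S\in[1,\infty]$, let $\mathcal L_r(k,S)$ be the supremum of the Lipschitz constant of $\varphi$ on $U$. The supremum runs over all $n,m,U$ and all $r$-regular systems of at most $k$ constraints with $\sigma(g_j(x,\cdot))\le S$ throughout. Put $\mathcal L_r(k):=\mathcal L_r(k,\infty)$.

Condition (4) fixes the scale of the decision. It holds for $g_j(x,z)=q_j(z)\pm x$. Affine, convex, concave and indefinite constraints may be mixed in one system.

▶ **Remark 3.** We must take $r\ge3$. The constraint $g(x,z)=(z_1-1)(z_2-1)-x$ is $2$-regular. With $\gamma_1$ the standard normal density, for $0<|x|<1$ we have

$$\varphi'(x)=\int_{\mathbb R}\gamma_1(1+s)\,\gamma_1(1+x/s)\,\frac{ds}{|s|}\ge\gamma_1(2)^2\log\frac1{|x|}.$$

This classical singularity gives $\mathcal L_2(1)=\infty$. The example satisfies conditions (65) and (66) of [2] at $\bar x=0$. Hence [2, Corollary 32], as printed, needs a further non-degeneracy assumption.

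### 2.3 Reduction to a surface estimate

For a non-constant quadratic $q$, equip $\Sigma_q:=\{q=0,\ \nabla q\ne0\}$ with the measure

$$d\mu_q:=\gamma\,|\nabla q|^{-1}\,d\mathcal H^{m-1}.$$

For Borel $f\ge0$, the coarea formula reads

$$\mathbb Ef(\xi)=\int_{\mathbb R}\int f\,d\mu_{q-s}\,ds.\tag{5}$$

The area formula for the projection along the $i$-th axis gives

$$\int_{\{\partial_iq\ne0\}}f\,d\mu_q=\int_{\mathbb R^{m-1}}\ \sum_{z_i:\ q(z)=0,\ \partial_iq(z)\ne0}\frac{f(z)\gamma(z)}{|\partial_iq(z)|}\ \prod_{l\ne i}dz_l.\tag{6}$$

The sum in (6) has at most two terms.

We call Borel sets $F_1,\dots,F_k$ *faces* of $q_1,\dots,q_k$ if they are pairwise disjoint and $F_j\subseteq\Sigma_{q_j}\cap\{\max_iq_i\le0\}$.

▶ **Lemma 4.** *Consider an $r$-regular system. For $x\in U$, $s\in\mathbb R$ and a unit vector $w$, put $q_j=g_j(x,\cdot)-s$ and $h_j=\langle\nabla_xg_j(x,\cdot),w\rangle$. Suppose that*

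$$\sum_j\int_{F_j}|h_j|\,d\mu_{q_j}\le L$$

*for all such $x,s,w$ and all faces of $q_1,\dots,q_k$. Then $\varphi$ is $L$-Lipschitz on $U$.*

**Proof.** Let $x_t=x+tw$, $0\le t\le t_1$, be a segment in $U$. Put $G_t(z)=\max_jg_j(x_t,z)$, and let $j(t,z)$ be the least index attaining the maximum. For $\eta>0$, let $\psi_\eta(s)=\min\{1,(1-s/\eta)_+\}$.

For fixed $z$, the function $t\mapsto G_t(z)$ is Lipschitz. Where it is differentiable, its derivative equals that of every active constraint. Therefore

$$|\mathbb E\psi_\eta(G_{t_1}(\xi))-\mathbb E\psi_\eta(G_0(\xi))|\le\frac1\eta\int_0^{t_1}\mathbb E\Big[\mathbf 1_{\{0<G_t(\xi)<\eta\}}\,\big|\langle\nabla_xg_{j(t,\xi)}(x_t,\xi),w\rangle\big|\Big]dt.$$

Split the expectation according to $j(t,\xi)$ and apply (5). At each level $s\in(0,\eta)$ the resulting sets are faces, so the expectation is at most $\eta L$. As $\eta\downarrow0$, dominated convergence gives $|\varphi(x_{t_1})-\varphi(x_0)|\le Lt_1$. ◀

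## 3 Upper estimates

Fix an integer $r\ge3$. Constants in this section depend only on $r$.

Let $q$ be a non-constant quadratic with $\sigma=\sigma(q)$, and let $h$ be a quadratic with $\mathbb Eh(\xi)^2\le1$. We associate with them the weight

$$R(z):=\Big(1+h(z)^2+\frac{|\nabla q(z)|^2+(\langle z,\nabla q(z)\rangle-\operatorname{tr}Q)^2}{\sigma^2}\Big)^{1/2}.\tag{7}$$

Then $R^2$ is a polynomial of degree at most four. Since

$$\mathbb E(\langle\xi,\nabla q(\xi)\rangle-\operatorname{tr}Q)^2=2\|Q\|_F^2+|c|^2,$$

we have $\mathbb ER(\xi)^2\le5$.

### 3.1 Disjoint normal segments

▶ **Lemma 5.** *Let $F_1,\dots,F_k$ be faces of non-constant quadratics $q_1,\dots,q_k$, with weights $R_j$ as in (7). Then*

$$\sum_j\int_{F_j}\frac{|\nabla q_j|^2}{\sigma(q_j)R_j}\,d\mu_{q_j}\le8.$$

**Proof.** Let $K=\{\max_iq_i\le0\}$. For $y\in F_j$ and $0<s<1/(2\sigma(q_j)R_j(y))$, put $v=\nabla q_j(y)$ and $z=y+sv$. Let $Q$ be the Hessian of $q_j$. By (7),

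$$s\|Q\|_F\le\tfrac12,\qquad s|v|\le\tfrac12,\qquad s\,|\langle y,v\rangle-\operatorname{tr}Q|\le\tfrac12.\tag{8}$$

If $y+u\in K$ and $u\ne0$, then $\langle v,u\rangle+\frac12u^{\mathsf T}Qu\le0$. Hence

$$|z-y-u|^2-|z-y|^2=|u|^2-2s\langle v,u\rangle\ge u^{\mathsf T}(I+sQ)u>0.$$

Thus $y$ is the unique point of $K$ nearest to $z$. The faces are disjoint, so $z$ determines the triple $(j,y,s)$.

The differential of $(y,s)\mapsto z$ sends a tangent vector $u$ to $(I+sQ)u$, and sends $\partial_s$ to $v$. Factoring out $I+sQ$ shows that its Jacobian is

$$\det(I+sQ)\,\frac{\langle(I+sQ)^{-1}v,v\rangle}{|v|}.$$

By (8), the inner product is at least $\frac23|v|^2$. Using $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, we also get

$$\det(I+sQ)\frac{\gamma(z)}{\gamma(y)}\ge\exp\Big(s\operatorname{tr}Q-s^2\|Q\|_F^2-s\langle y,v\rangle-\tfrac12s^2|v|^2\Big)\ge e^{-7/8}.$$

Since $\frac23e^{-7/8}\ge\frac14$, injectivity and the area formula yield

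$$1\ge\sum_j\int_{F_j}\frac{|\nabla q_j|^2}4\cdot\frac1{2\sigma(q_j)R_j}\,d\mu_{q_j}.\qquad◀$$

### 3.2 Study of the points with a small gradient

Lemma 5 says little where $|\nabla q_j|$ is small. We treat these points one constraint at a time.

Say that $q$ has an *$r$-normal form* if, in suitable orthonormal coordinates,

$$q(z)=d+\sum_i\big(\tfrac12\lambda_iz_i^2+c_iz_i\big),$$

where the numbers $\sigma_i:=(\lambda_i^2+c_i^2)^{1/2}$ are non-increasing and $\sigma_r\ge r^{-1/2}$. Then $\sigma^2=\sum_i\sigma_i^2\ge1$. In these coordinates write $z'=(z_{r+1},\dots,z_m)$, and put

$$A_T:=\{z:\ T-1\le\max_{i\le r}|z_i|<T\}\quad(T=1,2,\dots),\qquad\kappa:=\min\{1,r/2-1\}.$$

▶ **Lemma 6.** *Let $q$ have an $r$-normal form, and let $f\ge0$ and $\rho>0$ be Borel functions of $z'$. Then*

$$\int_{A_T}f\,\mathbf 1_{\{\max_{i\le r}|\partial_iq|\le\rho\}}\,d\mu_q\le C\,T^{r-1}e^{-(T-1)^2/2}\,\sigma_1^{-\kappa}\,\mathbb E\big[f(\xi')\rho(\xi')^{r-2}\big].$$

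**Proof.** We first note that, for $i\le r$ and $b>0$,

$$\operatorname{length}\{z_i\in[-T,T]:\ |\lambda_iz_i+c_i|\le b\}\le6Tb/\sigma_i.\tag{9}$$

Indeed, if $|c_i|\le2T|\lambda_i|$, then $\sigma_i\le3T|\lambda_i|$ and the length is at most $2b/|\lambda_i|$. Otherwise $|\lambda_iz_i+c_i|\ge|c_i|/2\ge\sigma_i/3$ on $[-T,T]$. The set is then empty unless $b\ge\sigma_i/3$, in which case its length is at most $2T\le6Tb/\sigma_i$.

Let $I=\{r-2,r-1,r\}$ and $\tau=\max_{i\in I}|\partial_iq|/\sqrt{\sigma_i}$. The set $\{\tau=0\}$ is empty or an affine subspace of codimension three, so it is $\mu_q$-null. On the domain of integration, $\tau\le r^{1/4}\rho$. Up to a null set, this domain is therefore covered by the pieces

$$t/2<|\partial_iq|/\sqrt{\sigma_i}=\tau\le t,\qquad i\in I,\quad t=2^{-\nu}r^{1/4}\rho(z'),\quad\nu=0,1,\dots$$

On such a piece, apply (6) in direction $i$ and fix $z'$. We have the following bounds.

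- The roots contribute at most $4/(t\sqrt{\sigma_i})$ to the sum of $1/|\partial_iq|$.
- By (9), each coordinate $l\in I\setminus\{i\}$ ranges over a set of length at most $6Tt/\sqrt{\sigma_l}$.
- By (9), each coordinate $l\le r-3$ ranges over a set of length at most $6T\rho/\sigma_l$.
- The Gaussian density of the first $r$ coordinates is at most $e^{-(T-1)^2/2}$.

Their product is

$$\frac{4(6T)^{r-1}e^{-(T-1)^2/2}\;t\,\rho^{r-3}}{\sigma_1\cdots\sigma_{r-3}\,\sqrt{\sigma_{r-2}\sigma_{r-1}\sigma_r}}.$$

The denominator is at least $c\,\sigma_1^\kappa$. Sum over $i$ and $\nu$, multiply by $f$, and integrate over $z'$ against the Gaussian measure. ◀

▶ **Proposition 7.** *Let $q$ have an $r$-normal form and let $R$ be as in (7). For $0<\varepsilon\le1$,*

$$J:=\int R\,\mathbf 1_{\{|\nabla q|^2\le\varepsilon\sigma R^2\}}\,d\mu_q\le C\,\varepsilon^{r/2-1}\sigma^{(r/2-2)_+}.$$

**Proof.** Let $\bar R(z')^2$ be the Gaussian mean of $R^2$ over the first $r$ coordinates. It is a positive polynomial of degree at most four, with mean at most $5$. By (3), each moment of $\bar R(\xi')$ is bounded by a constant depending only on its order.

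All norms on the polynomials of degree at most four in $r$ variables are equivalent. Applying this to $R^2$ with $z'$ fixed gives $R\le C_0T^2\bar R$ on $A_T$.

Put $\rho_T=C_0T^2\sqrt{\varepsilon\sigma}\,\bar R$, and let $\nabla'q$ be the gradient with respect to $z'$. Both depend only on $z'$. Lemma 6 gives

$$J\le C\sigma_1^{-\kappa}\sum_{T\ge1}T^{r+1}e^{-(T-1)^2/2}\;\mathbb E\Big[\bar R\,\rho_T^{r-2}\,\mathbf 1_{\{|\nabla'q|\le\rho_T\}}\Big].\tag{10}$$

Since $r/2-1-\kappa=(r/2-2)_+$, it suffices to show that $J\le C(\varepsilon\sigma)^{r/2-1}\sigma^{-\kappa}$. Let $X=\sigma^2/(r+6)$.

If $\sigma_1^2\ge X$, this follows by dropping the indicator in (10).

If $\sigma_1^2<X$, then $\sum_{i>r}\sigma_i^2\ge6X$. For $s>0$, a Gaussian integral and the inequality $e^{-a}\le(1+2a)^{-1/2}$ give

$$\mathbb Ee^{-s(\lambda_i\xi_i+c_i)^2}=(1+2s\lambda_i^2)^{-1/2}\exp\Big(\frac{-sc_i^2}{1+2s\lambda_i^2}\Big)\le(1+2s\sigma_i^2)^{-1/2}.$$

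By concavity of the logarithm, the last term is at most $(1+2sX)^{-\sigma_i^2/(2X)}$. Multiplying over $i>r$, we obtain

$$\mathbb E|\nabla'q|^{-4}=\int_0^\infty s\,\mathbb Ee^{-s|\nabla'q|^2}\,ds\le\int_0^\infty\frac{s\,ds}{(1+2sX)^3}=\frac1{8X^2}.$$

Bound the indicator in (10) by $\rho_T^2/|\nabla'q|^2$ and apply the Cauchy–Schwarz inequality. As $\sigma_1\ge r^{-1/2}$, this gives

$$J\le C(\varepsilon\sigma)^{r/2}\sigma^{-2}=C(\varepsilon\sigma)^{r/2-1}\,\varepsilon/\sigma.$$

Finally, $\varepsilon/\sigma\le\sigma^{-\kappa}$, because $\varepsilon\le1\le\sigma$ and $\kappa\le1$. ◀

### 3.3 Lipschitz estimates for the probability function

▶ **Theorem 8.** *For every integer $r\ge3$, all $k\ge1$ and all $S\in[1,\infty)$,*

$$\mathcal L_r(k,S)\le C_r\,S^{(1-4/r)_+}\,k^{2/r}.$$

*Moreover, $\mathcal L_3(k)\le Ck^{2/3}$ and $\mathcal L_4(k)\le Ck^{1/2}$.*

**Proof.** Append $r$ unused Gaussian coordinates to $\xi$. This changes neither $\varphi$ nor the hypotheses.

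Every quadratic $q_j$ in Lemma 4 now has an $r$-normal form. This is clear if its Hessian has $r$ eigenvalues of modulus at least one. If it is $\infty$-regular, the projection of its linear coefficient onto the kernel of its Hessian has norm $\min|\nabla q_j|\ge1$. That kernel has dimension at least $r$. Choose an orthonormal basis of it in which the projection is spread equally over $r$ coordinates.

Let $R_j$ be the weight associated with $q_j$ and $h_j$, so that $|h_j|\le R_j$. Outside the set in Proposition 7,

$$R_j\le\frac1\varepsilon\cdot\frac{|\nabla q_j|^2}{\sigma(q_j)R_j}.$$

Lemma 5 and Proposition 7 therefore give

$$\sum_j\int_{F_j}|h_j|\,d\mu_{q_j}\le\frac8\varepsilon+Ck\,\varepsilon^{r/2-1}S^{(r/2-2)_+}.$$

Take $1/\varepsilon=k^{2/r}S^{(1-4/r)_+}$ and apply Lemma 4. For $r=3,4$, the bound $S$ was never used. ◀

## 4 Examples and lower bounds

### 4.1 Constraints with critical points

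Negative definite forms show that the power of $k$ in Theorem 8 is optimal. The mechanism is the same as in the rank-one example of [3].

▶ **Proposition 9.** *For every integer $r\ge3$, we have $\mathcal L_r(k,\sqrt{r+1})\ge c_rk^{2/r}$.*

**Proof.** Let $m=r$. A cubic grid provides points $a_1,\dots,a_k$ in the unit ball at mutual distances at least $2\rho$, where $\rho=c_rk^{-1/r}\le1$. Put

$$g_j(x,z)=x-\tfrac12|z-a_j|^2,\qquad x\in\mathbb R.$$

This system is $r$-regular, and $\sigma^2=r+|a_j|^2\le r+1$. At $x=0$ every $z$ is feasible. At $x=\rho^2/2$ the infeasible set consists of $k$ disjoint balls of radius $\rho$. The Lipschitz constant is thus at least $ck\rho^r/\rho^2\ge c'k^{2/r}$. ◀

### 4.2 A configuration of points and lines with two scales

Let $\mathbb K\subset\mathbb R$ be a totally real number field of degree $D\ge2$. The fields $\mathbb Q(\cos(2\pi/\mathfrak p))$, with $\mathfrak p$ prime, provide arbitrarily large degrees.

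Let $B(T)$ be the set of algebraic integers of $\mathbb K$ whose images under all $D$ embeddings have modulus at most $T$. Let $B_0(T)$ be its subset of trace zero. Under the Minkowski embedding the integers form a lattice of rank $D$, and those of trace zero form a lattice of rank $D-1$. Hence, for $T\ge1$,

$$\#B(T)\asymp T^D,\qquad\#B_0(T)\asymp T^{D-1},\tag{11}$$

with constants depending on $\mathbb K$.

The norm of a non-zero algebraic integer has modulus at least one. Together with the arithmetic–geometric mean inequality, this gives

$$|a|\ge T^{1-D}\quad\text{and}\quad\operatorname{Tr}(a^2)\ge D\qquad\text{for }0\ne a\in B(T).\tag{12}$$

As in [13], we use the trace to show that an expression is non-zero, and the norm to show that it is not small.

▶ **Lemma 10.** *Fix $\mathbb K$. For every sufficiently large integer $N$, put $\delta=\frac14N^{-8D-8}$. There are $M\asymp N^{17D-12}$ points $P_i=(X_i,Y_i)$ and slopes $s_i$, with $|X_i|,|Y_i|,|s_i|\le3/N$, such that the functions*

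$$\ell_i(z):=z_2-Y_i-s_i(z_1-X_i)$$

*satisfy*

$$|\ell_i(P_j)|\ge4\delta\sqrt{|X_j-X_i|+\delta}\qquad\text{for all }i\ne j.\tag{13}$$

**Proof.** We build a larger configuration and then rescale it. Let $\eta=N^{-8D}$. The indices are the quadruples

$$i=(a,u,b,v)\in B(N^3)\times B_0(N^8)\times B(N^2/4)\times B_0(N^4).$$

By (11), their number has order $N^{3D+8(D-1)+2D+4(D-1)}=N^{17D-12}$. Define

$$\tilde X_i=a+\eta b,\qquad\tilde Y_i=N^2a^2+u+\eta\,(2N^2ab+b^2+v),\qquad\tilde s_i=2(N^2a+b).$$

For another index $j=(a',u',b',v')$, put $t=a'-a$. Expanding gives

$$E:=\tilde Y_j-\tilde Y_i-\tilde s_i(\tilde X_j-\tilde X_i)=E_0+\eta E_1,$$

where

$$E_0=N^2t^2-2bt+u'-u,\qquad E_1=2N^2tb'+(b'-b)^2+v'-v.$$

For large $N$, we have $E_0\in B(7N^8)$ and $E_1\in B(2N^7)$. We distinguish two cases.

*Case 1: $(a,u)\ne(a',u')$.* If $t=0$, then $E_0=u'-u\ne0$. If $t\ne0$, the Cauchy–Schwarz inequality and (12) give

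$$|\operatorname{Tr}(bt)|\le\tfrac14N^2\sqrt{D\operatorname{Tr}(t^2)}\le\tfrac14N^2\operatorname{Tr}(t^2).$$

Thus $\operatorname{Tr}E_0\ge\frac12N^2\operatorname{Tr}(t^2)>0$, and again $E_0\ne0$. By (12), for large $N$,

$$|E|\ge(7^{1-D}N^8-2N^7)\,\eta\ge N^7\eta,\qquad\text{while}\quad|\tilde X_j-\tilde X_i|\le3N^3.$$

*Case 2: $(a,u)=(a',u')$.* Now $E_0=0$ and $E_1=(b'-b)^2+v'-v\in B(3N^4)$. If $b\ne b'$, then $E_1$ has positive trace. If $b=b'$, then $E_1=v'-v\ne0$. By (12), for large $N$,

$$|E|\ge3^{1-D}N^4\eta^{3/2}\ge N^3\eta^{3/2},\qquad\text{while}\quad|\tilde X_j-\tilde X_i|\le\tfrac12N^2\eta.$$

In both cases,

$$|E|\ge N^2\eta\sqrt{|\tilde X_j-\tilde X_i|+\eta}.$$

We also have $|\tilde X_i|\le3N^3$, $|\tilde Y_i|\le3N^8$ and $|\tilde s_i|\le3N^5$. Set

$$X_i=N^{-4}\tilde X_i,\qquad Y_i=N^{-10}\tilde Y_i,\qquad s_i=N^{-6}\tilde s_i.$$

The required size bounds hold, and $\ell_i(P_j)=N^{-10}E$. Since $N^{-8}\eta=4\delta$, $\eta\ge\delta$ and $|\tilde X_j-\tilde X_i|\ge|X_j-X_i|$, inequality (13) follows. ◀

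### 4.3 Constraints without critical points

Inequality (13) says that a thin parabola along one line misses all the other points. We attach a bundle of parallel parabolas to each point, so that their tips form an uncovered front.

▶ **Theorem 11.** *Let $m=2$, $\varepsilon>0$ and $p\in(0,1)$. For every sufficiently large $k$, there is a family of at most $k$ concave quadratics $q_j$ with the following properties.*

1. *Each $q_j$ satisfies $|\nabla q_j|\ge1$ everywhere. The function $x\mapsto\mathbb P[q_j(\xi)\le x]$ is smooth, with derivative at most $(2\pi)^{-1/2}$.*
2. *The joint probability function $\varphi(x)=\mathbb P[q_j(\xi)\le x\text{ for all }j]$ satisfies $\varphi(0)=p$.*
3. *For all $x<x'$ in a neighbourhood of $0$, which depends on $k$,*
$$\varphi(x')-\varphi(x)\ge k^{5/19-\varepsilon}\,(x'-x).$$

*In particular, every element of the Clarke subdifferential $\partial^{\mathsf C}\varphi(0)$ is at least $k^{5/19-\varepsilon}$.*

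**Proof.** Fix $\mathbb K$ with $D\ge5$ so large that

$$\frac{5D-24}{19D-10}>\frac5{19}-\varepsilon.\tag{14}$$

Constants may now depend on $\mathbb K$ and $p$. Define $t_p$ by $\mathbb P[\xi_1\ge t_p]=p$. Take the configuration of Lemma 10 and translate its points and lines by $(t_p+2,0)$, keeping the same notation. This preserves (13).

Put $\alpha=\delta^{3/2}$ and $\beta=\frac12\delta^{7/4}$. For each $i$ and each integer $l$ with $|l|\beta\le\alpha$, define

$$q_{i,l}(z):=2\Big(z_1-X_i-\delta^{-2}\big(\ell_i(z)-l\beta\big)^2\Big).$$

Add one affine function $q_0(z)=t-z_1$, with $t\in[t_p-1,t_p]$ to be chosen. Let $G$ be the maximum of all these functions. Their number is at most

$$M(4\delta^{-1/4}+1)+1\le C_1N^{19D-10}.\tag{15}$$

▷ *Claim 1. Property 1 holds.*

Each $q_{i,l}$ is concave. Its derivative along the unit vector parallel to $(1,s_i)$ is the constant $2/\sqrt{1+s_i^2}\ge1$. Hence $q_{i,l}(\xi)$ is the sum of a Gaussian variable of variance at least one and an independent variable. This gives the assertion for $q_{i,l}$. It is immediate for $q_0$.

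▷ *Claim 2. For large $N$, we can choose $t$ so that $\varphi(0)=p$.*

If $q_{i,l}(z)>0$, then $|\ell_i(z)|\le\alpha+\delta\sqrt{|z_1-X_i|}$. This implies $|z_2|\le C(1+|z_1|)/N$. The union of all the sets $\{q_{i,l}>0\}$ therefore has Gaussian measure tending to zero as $N\to\infty$.

The value $\varphi(0)$ is continuous in $t$. It is at most $p$ for $t=t_p$, and it exceeds $p$ for $t=t_p-1$ once $N$ is large. The claim follows from the intermediate value theorem.

▷ *Claim 3. The cells*

$$W_j:=\{z:\ |z_1-X_j|\le\alpha,\ |\ell_j(z)|\le\alpha\}$$

*are pairwise disjoint. On $W_j$, the function $q_0$ and all $q_{i,l}$ with $i\ne j$ are at most $-2\alpha$.*

Let $z\in W_j$, $i\ne j$ and $\Delta=|X_j-X_i|$. Since $|s_j-s_i|\le1$ for large $N$,

$$|\ell_i(z)-\ell_i(P_j)|=|\ell_j(z)+(s_j-s_i)(z_1-X_j)|\le2\alpha.$$

By (13), $|\ell_i(P_j)|\ge4\alpha$. Thus $|\ell_i(z)|\ge2\alpha$, and $z\notin W_i$.

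Using $\alpha\le\delta\sqrt{\Delta+\delta}$, we further obtain

$$|\ell_i(z)-l\beta|\ge4\delta\sqrt{\Delta+\delta}-3\alpha\ge\delta\sqrt{\Delta+\delta}.$$

Since $\delta\le\frac14$, it follows that

$$\tfrac12q_{i,l}(z)\le(\Delta+\alpha)-(\Delta+\delta)=\alpha-\delta\le-\alpha.$$

For large $N$, all cells lie in the unit disc around $(t_p+2,0)$. On that disc $q_0\le-1\le-2\alpha$.

▷ *Claim 4. For $-\alpha\le x<x'\le\alpha$, the set $W_j\cap\{x<G\le x'\}$ has area $\alpha(x'-x)$.*

Use the area-preserving coordinates $y_1=z_1-X_j$ and $y_2=\ell_j(z)$. In these coordinates $W_j=[-\alpha,\alpha]^2$, and

$$\max_lq_{j,l}=2\big(y_1-\psi(y_2)\big),\qquad\psi(y_2):=\delta^{-2}\min_l(y_2-l\beta)^2.$$

For $|y_2|\le\alpha$, we have $0\le\psi(y_2)\le\delta^{-2}\beta^2=\alpha/4$. By Claim 3, the other constraints play no role at these levels. The set in question is therefore given by

$$|y_2|\le\alpha,\qquad\psi(y_2)+x/2<y_1\le\psi(y_2)+x'/2.$$

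The interval for $y_1$ lies inside $[-\alpha,\alpha]$. The area is thus $2\alpha\cdot(x'-x)/2$, as claimed.

We can now conclude. The Gaussian density is bounded below on the disc containing the cells. Summing over the disjoint cells gives, for $-\alpha\le x<x'\le\alpha$,

$$\frac{\varphi(x')-\varphi(x)}{x'-x}\ge cM\alpha\ge c'N^{5D-24}.$$

Given $k$, take the largest $N$ with $C_1N^{19D-10}\le k$. By (15) there are at most $k$ constraints, and (14) gives property 3 for large $k$. Finally, $\varphi$ is Lipschitz by Theorem 8, so property 3 bounds every element of $\partial^{\mathsf C}\varphi(0)$ from below. ◀

### 4.4 Concluding observations

The classes of $r$-regular systems shrink as $r$ grows. Theorem 8, Proposition 9 and Theorem 11 therefore combine as follows.

▶ **Corollary 12.** *As $k\to\infty$:*

1. *$\mathcal L_r(k,S)\asymp k^{2/r}$ for every fixed integer $r\ge3$ and every fixed finite $S\ge\sqrt{r+1}$;*
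2. *$\mathcal L_3(k)\asymp k^{2/3}$ and $\mathcal L_4(k)\asymp k^{1/2}$;*
3. *$\mathcal L_\infty(k,S)\le k^{o(1)}$ for every fixed finite $S$;*
4. *$k^{5/19-o(1)}\le\mathcal L_r(k)\le Ck^{1/2}$ for $5\le r\le\infty$.*

▶ **Remark 13.** For constraints $q_j(z)\le x$, these orders also hold for standard Student vectors, with constants depending on the degrees of freedom. The lower bounds use only a density that is bounded below on compact sets.

For the upper bounds, write the vector as $\tau\xi$, with $\tau>0$ independent of $\xi$. Conditionally on $\tau$, the quadratic $q_j(\tau\,\cdot)/\min\{\tau,\tau^2\}$ is $r$-regular and has size at most $S\max\{\tau,\tau^{-1}\}$. Theorem 8 then applies with the extra factor $\mathbb E\max\{1,\tau^{-3}\}$. This is finite because $\tau^{-2}$ is a multiple of a chi-square variable.

Componentwise regularity thus gives a Lipschitz constant sublinear in $k$, but there are two separate obstacles to a logarithmic one. Critical sets of codimension $r$ cost $k^{2/r}$. Large curvature can cost $k^{5/19-o(1)}$ even without critical points. Since $2/r<5/19$ for $r\ge8$, the dependence on $S$ in Theorem 8 cannot be removed for these $r$, whereas it is absent for $r=3,4$. We have not determined the exponent in Corollary 12(4), and we do not claim that $5/19$ is optimal.
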